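\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\begin{document}

\title{Which basis-free hypotheses can be tested\\ in functional linear models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the model $Y=\langle\Theta,X\rangle+b+\varepsilon$, where $X$ takes values in a separable Hilbert space, its covariance operator $\Gamma$ has infinite rank, and the error variance is positive. The absence of a linear effect has a bootstrap test that keeps its asymptotic level at each null law and is consistent against each alternative. We determine how far this pair of properties can be extended, by any method. For Borel or analytic hypotheses on the first two moments of $(X,Y)$ that are invariant under orthogonal transformations of $X$, it is attainable if and only if the null and the alternative are both $F_\sigma$ in their union. The condition is sufficient under finite fourth moments. It is necessary already for Gaussian data, despite the mutual singularity of Gaussian laws. A parallel criterion is given for shrinking confidence intervals. In particular, when $b=0$ and $\Theta$ is identifiable, no test of asymptotic level $\alpha<1$ consistently detects a component of $\Theta$ in the unknown kernel of $\Gamma$, even if all the nonzero eigenvalues are known. Such a test was suggested, and left open, by Gonz\'alez-Manteiga et al.~(2012).
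\end{abstract}

\section{Introduction}

Many tests for functional data are justified by two limit theorems. The first bounds the limiting rejection probability by $\alpha$ at each fixed null law, and the second shows that the power tends to one at each fixed alternative. This work asks when such a pair of theorems can exist in the {\em functional linear model with scalar response}.

Let $(\HH,\langle\cdot,\cdot\rangle)$ be a real separable Hilbert space of infinite dimension, and let $X$ be an $\HH$-valued random element with mean $\mu_X$ and covariance operator $\Gamma$. The response is
\begin{equation}
Y=\langle\Theta,X\rangle+b+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad E(\varepsilon^2|X)=\sigma^2, \label{model}
\end{equation}
with $\Theta\in\HH$ and $b\in\R$. Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ lies in the kernel $\mathcal N(\Gamma)$ and $\Theta_2$ is orthogonal to it.

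Following Cardot, Ferraty, Mas, and Sarda~(2003), the hypothesis $\Theta_2=0$ was studied by Gonz\'alez-Manteiga, Gonz\'alez-Rodr\'iguez, Mart\'inez-Calvo, and Garc\'ia-Portugu\'es~(2012), hereafter GGMG. Their bootstrap test has both properties with no condition on the eigenvalues or eigenfunctions of $\Gamma$. In their Remark~2 they observe that, if $b=0$ and $X$ is not centered, $\Theta_1$ acts as an intercept. They suggest testing $\Theta_1=0$ through this intercept, and leave the problem open because their method does not reach it.

The aim of this work is to find the limit of all methods. We assume that $\Gamma$ has infinite rank and $\sigma^2>0$. We consider analytic (for instance, Borel) hypotheses on the first two moments that are {\em basis-free}, that is, unchanged when $X$ is replaced by $UX$ with $U$ orthogonal. If both hypotheses are $F_\sigma$ in their union, there is a test whose two error probabilities vanish under finite fourth moments. Otherwise, no test has a guaranteed asymptotic power above its asymptotic level, even for Gaussian data. The hypothesis $\Theta_2=0$ falls on the first side. The hypothesis $\Theta_1=0$, with $\Theta_2$ unknown, falls on the second, and so does the usual identifiability assumption $\mathcal N(\Gamma)=\{0\}$.

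Several related impossibility results require the level to hold uniformly over the null. This is the case for Lundborg, Shah, and Peters~(2022), on conditional independence with Gaussian functional data, and for Canay, Santos, and Shaikh~(2013), on identification conditions in instrumental regression. Such results do not exclude tests of the GGMG type, whose level is only pointwise. Sutherland~(2026) has recently proved a pointwise impossibility theorem for conditional independence among Euclidean laws with bounded densities. Our lower bound has the same form as that theorem.

Topological criteria go back to Le~Cam and Schwartz~(1960). The $F_\sigma$ condition and its sufficiency are due to Dembo and Peres~(1994), who state a converse for laws with $p$-integrable densities, $p>1$. Boeken, Skapinakis, Genin, and Mooij~(2026) obtain a converse without densities by allowing only tests with open decision regions. Baire category arguments like ours appear there and in Sutherland~(2026). Uniformly consistent tests for Gaussian elements are discussed by Ermakov~(2015); see Remark~\ref{rem.assump}.

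These converses do not cover arbitrary tests in our setting, which has no dominating measure. Arbitrarily close Gaussian laws on $\HH$ can be mutually singular, a phenomenon that underlies perfect classification of curves (Delaigle and Hall~(2012)). Hence power functions need not be continuous. Our main step is to construct, for each compact family of models, a single random orthogonal operator such that every power function becomes continuous on the family after averaging over it, at every sample size. Averaging over a group is the classical idea of Hunt and Stein (see Lehmann and Romano~(2005)). Here a countably additive average is needed, because the level is only pointwise, and the orthogonal group of $\HH$ has no Haar measure.

Section~2 contains the general criteria for tests and confidence intervals. Section~3 treats the problem left open by GGMG, and Section~4 gives further applications. Section~5 discusses the scope of the results.

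\section{Asymptotic theory and lower bounds}

\subsection{Some background}

Let $\mathcal M$ be the set of pairs $\theta=(\mu,C)$, where $\mu\in\HH\times\R$ and $C$ is a non-negative trace class operator on $\HH\times\R$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm, put
\[
\rho(\theta,\theta')=\|\mu-\mu'\|+\|C-C'\|_2+|\operatorname{tr}C-\operatorname{tr}C'|.
\]
Then
\begin{equation}
\rho(\theta_m,\theta)\to0\quad\Longleftrightarrow\quad \|\mu_m-\mu\|+\|C_m^{1/2}-C^{1/2}\|_2\to0. \label{sqrt}
\end{equation}
Indeed, the left side makes the square roots converge in operator norm and their Hilbert--Schmidt norms converge, which gives the right side. The converse is immediate. In particular, $\mathcal M$ is a Polish space.

Let $\PP\subset\mathcal M$ consist of the means and covariances of those $(X,Y)$ that satisfy \eqref{model} with $E\|X\|^2<\infty$, $0<\sigma^2<\infty$ and $\Gamma$ of infinite rank. For $\theta\in\PP$, let $P_\theta$ be the {\em Gaussian} law with moments $\theta$. It satisfies \eqref{model} with the same parameters. We write $\Delta=E((X-\mu_X)(Y-\mu_Y))=\Gamma\Theta$.

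An orthogonal operator is a surjective linear isometry $U$ of $\HH$, and $U\theta$ denotes the moments of $(UX,Y)$. Thus $(\mu_X,\Gamma,\Theta)$ becomes $(U\mu_X,U\Gamma U^*,U\Theta)$. A {\em basis-free hypothesis} is a subset of $\PP$ that is analytic in $\mathcal M$ and invariant under all such $U$. Any Borel condition on $(\mu_X,\Gamma,\Theta,b,\sigma^2)$ defines an analytic set, since $\theta$ depends continuously on these parameters. This covers all the examples below.

A test is a sequence of Borel maps $\varphi_n:\HH^n\times\R^n\to[0,1]$, giving the probability of rejection for an i.i.d.\ sample of size $n$. Bootstrap tests are included by integrating over the resampling. Let $\pi_n(\theta)$ be the expectation of $\varphi_n$ under $P_\theta$. The test has {\em asymptotic level} $\alpha$ on $H_0$ if $\limsup_n\pi_n(\theta)\le\alpha$ for each $\theta\in H_0$.

A set is $F_\sigma$ in a metric space if it is a countable union of closed subsets of that space. We use two results from descriptive set theory.
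\begin{itemize}
\item {\em Kechris--Louveau--Woodin Theorem} (Kechris~(1995), Theorem~21.22). Let $A,B$ be disjoint subsets of a Polish space, with $A$ analytic. If no $F_\sigma$ set contains $A$ and misses $B$, then $A\cup B$ contains a homeomorphic copy $\KK$ of the Cantor set such that $\KK\cap B$ is countable and dense in $\KK$.
\item {\em Jayne--Rogers Theorem} (Jayne and Rogers~(1982)). Let $A$ be an analytic subset of a Polish space, and let $\psi:A\to\R$. If the preimage of every $F_\sigma$ set is $F_\sigma$ in $A$, then $A$ is a countable union of relatively closed sets to each of which $\psi$ has a continuous restriction.
\end{itemize}

\subsection{Testing procedure}

Sufficiency follows the argument of Dembo and Peres~(1994), applied to sample moments. Suppose that $H_0,H_1\subset\PP$ are disjoint and both are $F_\sigma$ in $H_0\cup H_1$. Then the union is covered by relatively closed sets $A_1,A_2,\ldots$, each contained in one of the hypotheses.

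\begin{alg}\label{alg}\mbox{}
\begin{list}{}{\leftmargin=1.6cm\labelwidth=1.4cm}
\item[Step 1.] Compute the sample mean and covariance $\hat\theta_n$ of $\{(X_i,Y_i)\}_{i=1}^n$.
\item[Step 2.] Find the first $\hat k$ with $\rho(\hat\theta_n,A_{\hat k})<n^{-1/4}$.
\item[Step 3.] Reject $H_0$ if $\hat k$ exists and $A_{\hat k}\subset H_1$.
\end{list}
\end{alg}

\begin{thm}\label{th.upper}
Under any law with $E\|X\|^4+EY^4<\infty$ whose moments $\theta$ belong to $H_0\cup H_1$, the probability that Algorithm~\ref{alg} errs tends to zero.
\end{thm}
\begin{proof}
Let $Z=(X,Y)$. Chebyshev's inequality for the sample means of $Z$, $Z\otimes Z$ and $\|Z\|^2$ gives $\rho(\hat\theta_n,\theta)=O_P(n^{-1/2})$. Let $k$ be the first index with $\theta\in A_k$. Since $\rho(\theta,A_j)>0$ for $j<k$, we have $\hat k=k$ with probability tending to one.
\end{proof}

\subsection{Random rotations}

We write $\mathcal L$ for the law of a random element and $\tv(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. The first lemma is known (see Alexandrova, Bogachev, and Pilipenko~(1999) for more general results), and we include its short proof.

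\begin{lem}\label{le.tv}
Let $\nu$ be a probability measure on a finite-dimensional smooth manifold $M$, with a density in every chart. Let $\Psi_m,\Psi:M\to\R^N$ be $C^1$ maps such that $\Psi_m\to\Psi$, together with first derivatives, uniformly on compact sets. If the derivative of $\Psi$ is onto $\nu$-a.e., then $\tv(\nu\circ\Psi_m^{-1},\nu\circ\Psi^{-1})\to0$.
\end{lem}
\begin{proof}
The measure $\nu$ is carried by countably many charts in which $\Psi$ is the projection on the first $N$ coordinates. Taking images does not increase total variation. By decomposition and approximation, it is therefore enough to treat a finite measure with a continuous density $q$ supported in an open ball $O$ whose closure lies in one such chart.

Let $\Phi_m(u)$ be $u$ with its first $N$ coordinates replaced by $\Psi_m(u)$. Then $\Phi_m$ tends to the identity in $C^1(\overline O)$. For large $m$ it is a diffeomorphism of $O$ onto its image, with Jacobian $J_m\to1$. The density $q_m$ of the image measure satisfies
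\[
\int(q_m-q)^+=\int_O\big(q(u)-q(\Phi_m(u))J_m(u)\big)^+du\to0.
\]
The two masses are equal, so this is convergence in total variation. Projecting on the first $N$ coordinates finishes the proof.
\end{proof}

\begin{lem}\label{le.rank}
Let $a$ be a $2p\times n$ matrix of rank $n$, with $p\ge n$. For $R$ in the orthogonal group $O(2p)$, let $u(R)$ consist of the first $p$ rows of $Ra$. For Haar-almost every $R$, the matrix $u(R)$ has rank $n$ and the derivative of $u$ is onto.
\end{lem}
\begin{proof}
Let $v(R)$ consist of the remaining rows. The column space of $Ra$ is distributed as that of a standard Gaussian matrix, so $u(R)$ and $v(R)$ have rank $n$ a.e. Move $R$ on the left in the skew-symmetric direction $\left(\begin{smallmatrix}0&A\\-A^*&0\end{smallmatrix}\right)$. The derivative of $u$ is $Av(R)$, which ranges over all $p\times n$ matrices.
\end{proof}

Fix an orthonormal basis $\{e_j\}$ of $\HH$. Let $S_j$ be the span of $e_1,\ldots,e_j$, and let $\Pi_j$ be the projection onto $S_j$. We regard $x=(x_1,\ldots,x_n)\in\HH^n$ as an operator from $\R^n$ to $\HH$. Its Gram matrix is $G(x)=x^*x$, its smallest singular value is $s_{\min}(x)$, and $|x|^2=\sum_i\|x_i\|^2$.

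A {\em random rotation of size $\eta$} of a finite-dimensional subspace is an operator $R$ with the Haar distribution on the orthogonal group of that subspace, conditioned on $\|R-I\|<\eta$. Orthogonal operators on subspaces are always extended by the identity.

The next lemma hides the high coordinates of a sample. Its coordinates are grouped into blocks. A small random amount of the low coordinates is moved into each block, and the block is then rotated uniformly. The blocks start so far out that this amount masks their original content.

\begin{lem}\label{le.tail}
Let $K_1\subset K_2\subset\cdots$ be compact subsets of $\HH$. There are integers $d_0<d_1<\cdots$ and independent random orthogonal operators $W_r$ of $S_{d_r}$ with the following properties.
\begin{enumerate}
\item The products $W_r\cdots W_1$ converge strongly to an orthogonal operator $W$.
\item For $r\ge n$ there is a Borel map $x\mapsto x^{(r)}$ on $\HH^n$ that depends only on $(\Pi_{d_{r-1}}x,G(x))$. For all $k,l$ and every compact set $\mathcal C\subset K_l^n$ of tuples of rank $n$, these maps satisfy, for all large $r$,
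\[
\sup_{x\in\mathcal C}\tv\big(\mathcal L(W_1,\ldots,W_k,Wx),\mathcal L(W_1,\ldots,W_k,Wx^{(r)})\big)\le2^{2-r}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
{\em Construction.} The integers will satisfy $d_0\ge2$ and $d_r\ge d_{r-1}+r$, so that $d_{r-1}\ge r+1$. Let $B_r=S_{d_r}\ominus S_{d_{r-1}}$, and let $T_r$ be spanned by the first $r$ basis vectors of $B_r$. Take, all independently, a random rotation $R_r$ of size $2^{-r}$ of $S_r\oplus T_r$ and a Haar distributed orthogonal operator $V_r$ of $B_r$. Put $W_r=V_rR_r$.

Let $n\le r$. For $y\in S_{r+1}^n$, $t\in T_r^n$ and $t'\in T_{r+1}^n$, let $\Lambda_r(y,t,t')$ be the law of
\begin{equation}
R_{r+1}(u+w),\qquad\text{where}\quad u=\Pi_rR_r(\Pi_ry+t),\quad w=(\Pi_{r+1}-\Pi_r)y+t'. \label{two}
\end{equation}
This is a law on $(S_{r+1}\oplus T_{r+1})^n$. In coordinates, it does not depend on the integers $d_j$.

Suppose that $\Pi_ry$ has rank $n$. We claim that the derivative of \eqref{two} in $(R_r,R_{r+1})$ is onto a.e. By Lemma~\ref{le.rank}, a.e.\ the tuple $u$ has rank $n$ and its variation $\dot u$ is arbitrary in $S_r^n$. Let $A$ be any linear map from $S_r$ to its orthogonal complement in $S_{r+1}\oplus T_{r+1}$. The range of the derivative contains $R_{r+1}\big((A-A^*)(u+w)+\dot u\big)$. Inside the parentheses, the component orthogonal to $S_r$ is $Au$, which is arbitrary, and the component in $S_r$ can be adjusted by $\dot u$. This proves the claim.

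By Lemma~\ref{le.tv}, $\Lambda_r$ is continuous in total variation wherever $\Pi_ry$ has rank $n$. Compactness gives $\delta_r>0$, independent of the $d_j$, such that for all $n\le r$
\begin{equation}
\tv\big(\Lambda_r(y,t,t'),\Lambda_r(y,0,0)\big)\le2^{-r}
\quad\text{if }|y|\le r,\ s_{\min}(\Pi_ry)\ge1/r,\ |t|,|t'|\le\delta_r. \label{modulus}
\end{equation}
We now choose the integers so large that
\begin{equation}
\sup_{h\in K_r}\|(I-\Pi_{d_{r-1}})h\|\le\delta_r/\sqrt r\qquad\text{for all }r\ge1. \label{blocks}
\end{equation}

{\em Convergence.} Put $V_{<r}=V_1\cdots V_{r-1}$ and $\tilde R_r=V_{<r}^*R_rV_{<r}$. Then $W_r\cdots W_1=V_{<r+1}\tilde R_r\cdots\tilde R_1$. The first factor converges strongly to a block diagonal orthogonal operator. The remaining product converges in operator norm to an orthogonal operator, since $\|\tilde R_r-I\|<2^{-r}$. This proves item~1.

{\em Comparison.} Let $t_r\in T_r^n$ have, in coordinates, the symmetric square root of $G(x)-G(\Pi_{d_{r-1}}x)$ as its first $n$ rows and zeros elsewhere. Define
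\[
x^{(r)}=\Pi_{d_{r-1}}x+t_r.
\]
Then $G(x^{(r)})=G(x)$ and $x^{(r)}\to x$. Let $x\in\mathcal C$ and $r>\max(n,k,l)$. By \eqref{blocks}, both $x^{(r)}$ and $x^{(r+1)}$ have the form
\begin{equation}
\Pi_{d_{r-1}}x+z+t',\qquad z\in B_r^n,\quad t'\in T_{r+1}^n,\quad |z|,|t'|\le\delta_r. \label{form}
\end{equation}
Condition on $W_1,\ldots,W_{r-1}$. Their product fixes $z$ and $t'$, and sends $\Pi_{d_{r-1}}x$ to some $y\in S_{d_{r-1}}^n$ that is the same for both tuples.

We check that \eqref{modulus} applies to $\Pi_{r+1}y$. All the $V_i$, and the $R_i$ with $i\le j$, commute with $\Pi_{d_j}$. Hence, whenever $d_j\le r$,
\[
|(I-\Pi_r)W_{r-1}\cdots W_1x|\le|(I-\Pi_{d_j})x|+2^{-j}|x|.
\]
The right side tends to zero as $j\to\infty$, uniformly on $\mathcal C$. Moreover, $\Pi_ry=\Pi_rW_{r-1}\cdots W_1x$ and $\inf_{\mathcal C}s_{\min}>0$. So $s_{\min}(\Pi_ry)\ge1/r$ and $|y|\le r$ for all large $r$, uniformly in $x\in\mathcal C$ and in the conditioning.

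Now apply $R_{r+1}V_rR_r$ to $y+z+t'$. The result has three orthogonal components.
\begin{itemize}
\item In $S_{d_{r-1}}\ominus S_{r+1}$, it is the fixed tuple $(I-\Pi_{r+1})y$.
\item In $S_{r+1}\oplus T_{r+1}$, it has law $\Lambda_r(\Pi_{r+1}y,t,t')$, where $t$ is the projection of $z$ on $T_r$.
\item In $B_r$, it is $V_rz'$ for a tuple $z'$ that depends on $R_r$. The matrix $G(z')$ equals $G(x)$ minus the Gram matrices of the other two components.
\end{itemize}
Given $(R_r,R_{r+1})$, the law of $V_rz'$ depends only on $G(z')$, by Haar invariance. Thus the law of the whole result is obtained from $\Lambda_r(\Pi_{r+1}y,t,t')$ by a Markov kernel, and this kernel is the same for the two tuples in \eqref{form}. By \eqref{modulus}, the two results are within $2^{1-r}$ in total variation.

The remaining factors $V_{r+1},W_{r+2},\ldots$ are independent of those already used, so they cannot increase this distance. Removing the conditioning, we obtain
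\[
\tv\big(\mathcal L(W_1,\ldots,W_k,Wx^{(r)}),\mathcal L(W_1,\ldots,W_k,Wx^{(r+1)})\big)\le2^{1-r}.
\]
Sum these bounds from $r$ onwards. Since $Wx^{(j)}\to Wx$ and total variation is lower semicontinuous under weak convergence, item~2 follows.
\end{proof}

The following theorem replaces the continuity that densities would provide.

\begin{thm}\label{th.smooth}
For every compact set $\KK\subset\PP$ there is a random orthogonal operator $U$ such that, for every test, every $n$ and every event $A$ of the probability space of $U$, the map
\[
\theta\mapsto E\big(1_A\,\pi_n(U\theta)\big)
\]
is continuous on $\KK$.
\end{thm}
\begin{proof}
Given an orthonormal basis $\{u_p\}$ of $\HH\times\R$ and independent standard normal variables $\xi_{ip}$, samples from all the laws $P_\theta$ can be coupled by
\begin{equation}
(X_i,Y_i)=\mu+\sum_{p\ge1}\xi_{ip}C^{1/2}u_p. \label{couple}
\end{equation}
By \eqref{sqrt}, they are continuous in $\theta$ in mean square. Prokhorov's Theorem then gives increasing compact sets $K_l^0\subset\HH$ with $P_\theta(X_1\notin K_l^0)\le1/l$ for all $\theta\in\KK$.

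Let $Q_j$ be independent random rotations of size $2^{-j}$ of $S_{2^j}$. The product $Q=Q_1Q_2\cdots$ converges in operator norm, uniformly over all realizations, so its values lie in a norm-compact set $\mathcal Q$ of orthogonal operators. Apply Lemma~\ref{le.tail} to the compact sets $K_l=\mathcal QK_l^0$, with the $W_r$ independent of the $Q_j$, and put $U=WQ$. All these operators are taken independent of the samples.

By martingale convergence, it suffices to prove the statement with $1_A$ replaced by a Borel function $f$ of $(Q_1,\ldots,Q_k,W_1,\ldots,W_k)$ with values in $[0,1]$. Let $\theta_m\to\theta$ in $\KK$. In the rest of the proof, $(X^m,Y^m)$ and $(X,Y)$ denote the corresponding samples of size $n$. We must show that
\begin{equation}
E\big(f\,\varphi_n(WQX^m,Y^m)\big)\to E\big(f\,\varphi_n(WQX,Y)\big). \label{goal}
\end{equation}

Fix $\eta>0$. Since $\Gamma$ has infinite rank, $s_{\min}(X)>0$ a.s. For some $l$, the compact set $\mathcal C=\{x\in K_l^n:s_{\min}(x)\ge1/l\}$ therefore contains $QX$ with probability at least $1-\eta$, and likewise $QX^m$ for all large $m$. By Lemma~\ref{le.tail}, for a large $r$, replacing $QX^m$ and $QX$ by $(QX^m)^{(r)}$ and $(QX)^{(r)}$ changes each side of \eqref{goal} by at most $2\eta$. After integrating out the $W_j$, it is enough to prove that, for each fixed $d$,
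\begin{equation}
\mathcal L\big(Q_1,\ldots,Q_k,\Pi_dQX^m,G(X^m),Y^m\big)\to\mathcal L\big(Q_1,\ldots,Q_k,\Pi_dQX,G(X),Y\big) \label{finite}
\end{equation}
in total variation.

Let $C$, $\Gamma$ and $\Theta$ refer to the limit $\theta$, and choose an $n$-dimensional subspace $L$ of the range of $\Gamma$. Since $C(h,0)=(\Gamma h,\langle\Delta,h\rangle)$ and $C(-\Theta,1)=(0,\sigma^2)$, the range of $C^{1/2}$ contains $L\times\R$. We may thus choose the basis in \eqref{couple} so that $C^{1/2}$ maps the span of $u_1,\ldots,u_{n+1}$ bijectively onto $L\times\R$.

Put $Q_{>j}=Q_{j+1}Q_{j+2}\cdots$, so that $\|Q_{>j}-I\|\le2^{-j}$. Take $j>k$ so large that $2^{j-1}\ge\max(d,n)$ and $\Pi_{2^j}Q_{>j}$ is injective on $L$ for every realization. Define
\[
\Psi=\big(\Pi_{2^{j-1}}Q_ja,\ G(X),\ Y\big),\qquad a=\Pi_{2^j}Q_{>j}X,
\]
and define $\Psi_m$ in the same way from $(X^m,Y^m)$. We have $\Pi_dQX=\Pi_dQ_1\cdots Q_{j-1}\Pi_{2^{j-1}}Q_ja$, and $Q_1,\ldots,Q_{j-1}$ are independent of $\Psi$ and $\Psi_m$. So \eqref{finite} follows if $\mathcal L(\Psi_m)\to\mathcal L(\Psi)$ in total variation.

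It suffices to check this along a further subsequence of any given subsequence. We may therefore assume that the sums over $p>n+1$ in \eqref{couple} converge a.s.\ as $m\to\infty$. Condition on $Q_{>j}$ and on the $\xi_{ip}$ with $p>n+1$. Then $\Psi_m$ and $\Psi$ are polynomial maps of $Q_j$ and $\xi=(\xi_{ip})_{i\le n,\,p\le n+1}$, of degree at most two and with converging coefficients.

As $\xi$ varies, $(X,Y)$ runs bijectively through a translate of $L^n\times\R^n$. For almost every $\xi$, both $a$ and the projection of $X$ on $L$ have rank $n$. At such a point the derivative of $(G(X),Y)$ in the direction $(h,v)\in L^n\times\R^n$ is $(h^*X+X^*h,v)$. It takes every value in the product of the symmetric matrices with $\R^n$. These two components do not depend on $Q_j$, and by Lemma~\ref{le.rank} the derivative of the first component in $Q_j$ is onto a.e. Hence the derivative of $\Psi$ is onto a.e. Lemma~\ref{le.tv} gives convergence of the conditional laws in total variation, and dominated convergence removes the conditioning.
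\end{proof}

\subsection{Lower bound for arbitrary tests}

We can now prove the converse of Theorem~\ref{th.upper}. Recall that $\pi_n$ refers only to Gaussian samples.

\begin{thm}\label{th.lower}
Let $H_0,H_1\subset\PP$ be disjoint basis-free hypotheses, and consider any test of asymptotic level $\alpha$ on $H_0$.
\begin{enumerate}
\item If $H_0$ is not $F_\sigma$ in $H_0\cup H_1$, then $\displaystyle\inf_{\theta\in H_1}\limsup_{n\to\infty}\pi_n(\theta)\le\alpha$.
\item If $H_1$ is not $F_\sigma$ in $H_0\cup H_1$, then $\displaystyle\inf_{\theta\in H_1}\liminf_{n\to\infty}\pi_n(\theta)\le\alpha$.
\end{enumerate}
\end{thm}
\begin{proof}
For item~1, the Kechris--Louveau--Woodin Theorem gives a Cantor set $\KK\subset H_0\cup H_1$ in which $D=\KK\cap H_1$ is countable and dense. Let $U$ be given by Theorem~\ref{th.smooth}, and define on $\KK$
\[
J_N(\theta)=E\Big(\sup_{n\ge N}\pi_n(U\theta)\Big).
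\]
By monotone convergence, $J_N(\theta)$ is the supremum of $\sum_{n=N}^ME(1_{A_n}\pi_n(U\theta))$ over all $M\ge N$ and all measurable partitions $A_N,\ldots,A_M$ of the probability space. Each of these sums is continuous in $\theta$, so $J_N$ is lower semicontinuous.

If $\theta\in\KK\setminus D$, then $U\theta\in H_0$ for every realization of $U$. By dominated convergence,
\[
\lim_{N\to\infty}J_N(\theta)=E\Big(\limsup_n\pi_n(U\theta)\Big)\le\alpha.
\]
Fix $\eta>0$. The closed sets $\{J_N\le\alpha+\eta\}$, together with the points of $D$, form a countable cover of $\KK$. Since $\KK$ has no isolated points, Baire's Theorem shows that one of the sets $\{J_N\le\alpha+\eta\}$ has nonempty interior in $\KK$. It therefore contains some $\theta\in D$. For at least one realization of $U$ we then have $\sup_{n\ge N}\pi_n(U\theta)\le\alpha+\eta$, and $U\theta\in H_1$. This proves item~1.

For item~2, apply item~1 to $1-\varphi_n$ with the hypotheses exchanged. This gives $\inf_{H_1}\liminf_n\pi_n\le\sup_{H_0}\liminf_n\pi_n\le\alpha$.
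\end{proof}

Theorems~\ref{th.upper} and~\ref{th.lower} together give the announced criterion.

\begin{cor}\label{cor.main}
For nonempty disjoint basis-free hypotheses $H_0,H_1\subset\PP$, the following are equivalent.
\begin{enumerate}
\item Both $H_0$ and $H_1$ are $F_\sigma$ in $H_0\cup H_1$.
\item Some test has error probability tending to zero under every law with finite fourth moments whose mean and covariance lie in $H_0\cup H_1$.
\item Some test satisfies $\sup_{H_0}\limsup_n\pi_n<\inf_{H_1}\liminf_n\pi_n$ for Gaussian data.
\end{enumerate}
\end{cor}

We call such a pair {\em testable}. The null $\{\Delta=0\}$ of GGMG is closed in $\PP$ and its complement is open, so both are $F_\sigma$.

The bootstrap is also used to build confidence intervals, and Corollary~\ref{cor.main} decides when any such construction can work. The intervals below are closed and may be randomized.

\begin{thm}\label{th.ci}
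Let $\mathcal A\subset\PP$ be basis-free, let $\psi:\mathcal A\to\R$ be Borel with $\psi(U\theta)=\psi(\theta)$ for all orthogonal $U$, and let $1/2<\gamma<1$. The following are equivalent.
\begin{enumerate}
\item There are intervals $I_n$, computed from the sample, such that for each $\theta\in\mathcal A$ their length tends to zero in $P_\theta$-probability and $\liminf_nP_\theta(\psi(\theta)\in I_n)\ge\gamma$.
\item The set $\mathcal A$ is a countable union of relatively closed sets $A_k$ to each of which $\psi$ has a continuous restriction.
\end{enumerate}
In that case, vanishing length and coverage tending to one are attainable under all laws with finite fourth moments whose mean and covariance lie in $\mathcal A$.
\end{thm}
\begin{proof}
Assume item~1 and let $F\subset\R$ be closed. Reject $\psi(\theta)\in F$ when $I_n\cap F=\emptyset$. This test has asymptotic level $1-\gamma$. At each $\theta$ with $\psi(\theta)\notin F$, the lower limit of its power is at least $\gamma>1-\gamma$. By Theorem~\ref{th.lower}, $\psi^{-1}(F)$ is $F_\sigma$ in $\mathcal A$. The same then holds for the preimage of any $F_\sigma$ set, and the Jayne--Rogers Theorem gives item~2.

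Conversely, compute $\hat k$ as in Algorithm~\ref{alg}. Let $I_n$ be the smallest closed interval containing $\{\psi(\theta'):\theta'\in A_{\hat k},\ \rho(\theta',\hat\theta_n)<n^{-1/4}\}$, or $\R$ if $\hat k$ does not exist. Given $\hat k$, its endpoints are semicontinuous in $\hat\theta_n$, so they are measurable. With probability tending to one, $\hat k$ is the first $k$ with $\theta\in A_k$ and $\rho(\theta,\hat\theta_n)<n^{-1/4}$. Then $I_n$ contains $\psi(\theta)$. Its length is at most the oscillation of $\psi$ over the points of $A_k$ within $2n^{-1/4}$ of $\theta$, which tends to zero.
\end{proof}

We refer to the intervals in item~1 as {\em shrinking confidence intervals}.

\section{Testing the kernel component vs.\ estimating its effect}

We turn to Remark~2 of GGMG. Throughout this section $b=0$, and we assume that
\begin{equation}
\text{no nonzero $h\in\HH$ satisfies $\langle h,X\rangle=0$ a.s.} \label{ident}
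\end{equation}
Then $\Theta$ is the unique solution of $(\Gamma+\mu_X\otimes\mu_X)\Theta=E(XY)$, so there is no identification problem. The kernel $\mathcal N(\Gamma)$ has dimension at most one, and none of its nonzero elements is orthogonal to $\mu_X$. The model becomes
\[
Y=\langle\Theta_2,X\rangle+c+\varepsilon,\qquad c=\langle\Theta_1,\mu_X\rangle,
\]
and $\Theta_1=0$ is equivalent to $c=0$. The suggested test is that of
\begin{equation}
\left\{\begin{array}{ll}H_0:&\Theta_1=0\\ H_1:&\Theta_1\ne0.\end{array}\right. \label{kernel}
\end{equation}

\begin{rem}
GGMG propose \eqref{kernel} as a step towards testing $\Theta=0$. That last hypothesis can be treated directly. Under \eqref{ident} it is the closed condition $E(XY)=0$, so Theorem~\ref{th.upper} applies. The obstruction below concerns \eqref{kernel} itself, where $\Theta_2$ is a nuisance parameter.
\end{rem}

\begin{thm}\label{th.kernel}
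Fix $\sigma^2>0$ and a summable sequence $\lambda_1\ge\lambda_2\ge\cdots>0$. Among the Gaussian models in $\PP$ with $b=0$, error variance $\sigma^2$, $\|\mu_X\|=1$, $\|\Theta\|\le1$ and \eqref{ident}, consider either of the following classes:
\begin{enumerate}
\item[(a)] those in which the nonzero eigenvalues of $\Gamma$ are the $\lambda_j$;
\item[(b)] those in which $\mathcal N(\Gamma)$ has dimension one.
\end{enumerate}
If a test of \eqref{kernel} has asymptotic level $\alpha$ in the class, then for every $\eta>0$ the class contains a fixed alternative at which $\limsup_n\pi_n\le\alpha+\eta$.
\end{thm}
\begin{proof}
In both classes the hypotheses are basis-free. Let $\mathcal I\subset\{0,1\}^\N$ be the set of sequences with infinitely many ones. It is not $F_\sigma$: its closed subsets are nowhere dense and its complement is countable, so Baire's Theorem would be contradicted. By Theorem~\ref{th.lower}, it suffices to find a continuous map $s\mapsto\theta_s$ from $\{0,1\}^\N$ into the class such that $\theta_s\in H_0$ exactly when $s\in\mathcal I$. Let $i_1<i_2<\cdots$ be the positions of the ones in $s$, and let $i_0=0$.

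For (a), put $\tau_s(j)=j+1$ if $s_j=0$, and $\tau_s(i_l)=i_{l-1}+1$. This injection shifts each interval $(i_{l-1},i_l]$ cyclically. It is a bijection of $\N$ if $s\in\mathcal I$. Otherwise it misses exactly the value $p+1$, where $p$ is the last of the $i_l$. Define
\[
\Gamma_s=\sum_{j\ge1}\lambda_j\,e_{\tau_s(j)}\otimes e_{\tau_s(j)},\qquad\mu_X=\Theta=\sqrt3\sum_{j\ge1}2^{-j}e_j.
\]
If $s$ and $s'$ agree in the first $k$ places, the trace norm of $\Gamma_s-\Gamma_{s'}$ is at most $2\sum_{j>k}\lambda_j$. So the map is continuous. If $s\in\mathcal I$, the kernel is trivial and $\Theta_1=0$. Otherwise the kernel is spanned by $e_{p+1}$, which is orthogonal to neither $\mu_X$ nor $\Theta$. Thus \eqref{ident} holds and $\Theta_1\ne0$.

For (b), label the basis $e_0,e_1,\ldots$, and let $X^0=\sum_{j\ge1}\lambda_j^{1/2}\xi_je_j$ with independent standard normal $\xi_j$. Define
\[
g_s=\sum_{l\ge1}2^{-l}e_{i_l},\qquad X=X^0+(1-\langle g_s,X^0\rangle)e_0,\qquad\Theta=\tfrac13e_0-g_s,
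\]
where the sum runs over the existing $i_l$. Then $\mu_X=e_0$, $\|\Theta\|\le2/3$ and $Y=\frac13-\frac43\langle g_s,X^0\rangle+\varepsilon$. If $s$ and $s'$ agree in the first $k$ places, then $E\langle g_s-g_{s'},X^0\rangle^2\le\lambda_{k+1}$, so the map is continuous. The kernel is spanned by $e_0+g_s$, and $\langle e_0+g_s,X\rangle=1$, which gives \eqref{ident}. Finally, $\langle\Theta,e_0+g_s\rangle=\frac13-\|g_s\|^2$ vanishes exactly when $s\in\mathcal I$.
\end{proof}

Class (b) shows that the difficulty remains when a nontrivial kernel is known to exist. In either class, $c$ has no shrinking confidence interval, since rejecting when $0\notin I_n$ would contradict Theorem~\ref{th.kernel}. This applies to intervals from any resampling scheme.

Nevertheless, $c$ can be estimated consistently. This shows that Theorem~\ref{th.kernel} is sharp, through the randomization device in Lemma~1.6 of Sutherland~(2026).

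\begin{thm}\label{th.curve}
Let $0\le\alpha<1$ and let $\beta:(0,\infty)\to[0,1]$ be nondecreasing. Consider the laws satisfying \eqref{model} and \eqref{ident} with $b=0$, $E\|X\|^4<\infty$ and $\sigma^2<\infty$. There is a test of \eqref{kernel} with asymptotic level $\alpha$ at every null law, and with lower limit of the power at least $\beta(|c|)$ at every alternative, if and only if $\beta(0+)\le\alpha$.
\end{thm}
\begin{proof}
If such a test exists, Theorem~\ref{th.kernel} gives $\beta(0+)\le\alpha+\eta$ for all $\eta>0$.

For the converse, let $\Gamma_n$ and $\Delta_n$ be the centered sample versions of $\Gamma$ and $\Delta$. With $a_n=n^{-1/4}$, put
\[
\hat\Theta=(\Gamma_n+a_nI)^{-1}\Delta_n,\qquad\hat c=\overline Y-\langle\hat\Theta,\overline X\rangle.
\]
Both $\Gamma_n-\Gamma$ and $\Delta_n-\Gamma_n\Theta_2=n^{-1}\sum_i(X_i-\overline X)\varepsilon_i$ are $O_P(n^{-1/2})$. The resolvent identity gives
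\[
\|\hat\Theta-\Theta_2\|\le\frac{\|\Delta_n-\Gamma_n\Theta_2\|+\|\Gamma_n-\Gamma\|\,\|\Theta_2\|}{a_n}+\|a_n(\Gamma+a_nI)^{-1}\Theta_2\|.
\]
The last term tends to zero because $\Theta_2$ is orthogonal to $\mathcal N(\Gamma)$. Hence $\hat c\to c$ in probability.

Let $q(0)=\alpha$ and $q(t)=\max\{\alpha,t^{-1}\int_t^{2t}\beta(u)\,du\}$ for $t>0$. Then $q\ge\beta$, and $q$ is continuous on $[0,\infty)$ when $\beta(0+)\le\alpha$. The test $\varphi_n=q(|\hat c|)$ has limiting rejection probability $q(|c|)$, as required.
\end{proof}

The choice $\beta(t)=\min(1,\alpha+t)$ shows that $\eta$ cannot be taken to be zero in Theorem~\ref{th.kernel}.

\section{Further applications}

Methods based on functional principal components usually assume that $\Gamma$ is injective, as in Section~3 of GGMG, and often restrict the decay or spacing of its eigenvalues. One may hope to check these assumptions from the data.

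Let $\mathcal S\subset\ell^1$ be the set of positive, nonincreasing, summable sequences. A {\em tail condition} is a Borel subset of $\mathcal S$, different from $\emptyset$ and $\mathcal S$, whose membership is the same for sequences that differ in finitely many terms. Examples, for a given $a>1$, are $\lambda_j=O(j^{-a})$ and $\liminf_jj^{a+1}(\lambda_j-\lambda_{j+1})>0$. The second is the asymptotic form of the spacing condition of Hall and Horowitz~(2007).

\begin{cor}\label{cor.app}
Within $\PP$, the following statements hold.
\begin{enumerate}
\item Injectivity of $\Gamma$ against its negation is not testable, even if the nonzero eigenvalues are known.
\item No tail condition on the nonzero eigenvalues is testable against its negation.
\item Among the models with injective $\Gamma$, the parameter $\|\Theta\|^2$ has no shrinking confidence interval.
\item Among the models with injective $\Gamma$, the intercept $b$ has a shrinking confidence interval, and $b=0$ is testable against $b\ne0$.
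\end{enumerate}
\end{cor}
\begin{proof}
Item~1 follows from the family constructed for class (a) of Theorem~\ref{th.kernel}, where $\Gamma_s$ is injective exactly when $s\in\mathcal I$.

For item~2, note that $\mathcal S$ is a $G_\delta$ subset of $\ell^1$, and hence Polish. Given $\lambda,\lambda'\in\mathcal S$, keep the first $k$ terms of $\lambda$ and continue with $\min(\lambda_k,\lambda'_j)$ for $j>k$. This sequence agrees eventually with $\lambda'$ and tends to $\lambda$ as $k\to\infty$. So a tail condition and its complement are both dense. If both were $F_\sigma$, they would be disjoint dense $G_\delta$ sets, which is impossible. The conclusion transfers to $\PP$ by taking preimages under the continuous map $\lambda\mapsto\Gamma=\sum_j\lambda_je_j\otimes e_j$, with the other parameters fixed.

For item~3, fix such a $\Gamma$ and take $\Theta=g_s$ as in the proof of Theorem~\ref{th.kernel}, with $\mu_X=0$, $b=0$ and $\sigma^2=1$. The moments are continuous in $s$, and $\|\Theta\|^2=1/3$ exactly when $s\in\mathcal I$. This level set is therefore not $F_\sigma$, so item~2 of Theorem~\ref{th.ci} fails.

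For item~4, let $A_k$ consist of the models with injective $\Gamma$ and $\|\Theta\|\le k$. Suppose that $\theta_m\in A_k$ converges to a model $\theta$ with injective $\Gamma$. Every weak cluster point $\Theta'$ of the slopes of the $\theta_m$ satisfies $\Gamma\Theta'=\Delta$. So these slopes converge weakly to the slope $\Theta$ of $\theta$. It follows that $\|\Theta\|\le k$ and that the intercepts converge to $b=\mu_Y-\langle\Theta,\mu_X\rangle$. Thus $A_k$ is relatively closed and $b$ is continuous on it, and Theorem~\ref{th.ci} applies. The test rejects when $0\notin I_n$.
\end{proof}

The parameter in item~3 is the target of the second statistic in Section~3 of GGMG. That item is in the spirit of the one-sided inference results of Donoho~(1988).

Item~4 locates the difficulty in \eqref{kernel}. If the subspace $\mathcal N(\Gamma)$ is known, projecting $X$ on its orthogonal complement turns $c$ into the intercept of a model with injective covariance. In that case the test suggested by GGMG does exist.

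\begin{rem}\label{rem.assump}
Invariance cannot be removed from Theorem~\ref{th.lower}. Consider the compact family built for class (a) of Theorem~\ref{th.kernel}, with its basis known. Two curves decide \eqref{kernel} without error, because a coordinate of $X_1-X_2$ vanishes a.s.\ under $H_1$ and a.s.\ none does under $H_0$. Both hypotheses are dense in this family. So weak and setwise convergence can differ on a tight Gaussian family. The necessity argument in Section~5.1 of Ermakov~(2015), which identifies them, is therefore not available here.

Infinite rank cannot be removed either. The operators $\sum_js_j\lambda_je_j\otimes e_j$, for $s\in\{0,1\}^\N$, show that having infinite rank is not an $F_\sigma$ condition. Yet it is decided consistently for Gaussian data by checking whether $X_1,\ldots,X_n$ are linearly independent.
\end{rem}

\section{Final comments}

For basis-free hypotheses on the first two moments, with $\Gamma$ of infinite rank and $\sigma^2>0$, the two guarantees of the GGMG test extend exactly to pairs of $F_\sigma$ hypotheses. Whenever they are attainable for Gaussian curves, they are attainable from the sample mean and covariance under finite fourth moments. Neither the singularity of Gaussian laws nor any resampling scheme enlarges this class.

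The lower bounds have two limitations. The alternative that defeats a test depends on the test, and its eigenfunctions are unrestricted. Hypotheses that tie the eigenfunctions to a known basis are not invariant, and Remark~\ref{rem.assump} shows that they can behave differently. It would be useful to know how much information about the eigenfunctions makes \eqref{kernel} testable. Also, Algorithm~\ref{alg} only establishes existence. We have not determined which testable pairs admit a bootstrap calibration with the local power that GGMG obtain for $\Theta_2=0$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=0.6cm\itemindent=-0.6cm\itemsep=0pt\parsep=2pt}
\item Alexandrova, D.~E., Bogachev, V.~I., and Pilipenko, A.~Yu. (1999). On the convergence of induced measures in variation. {\em Sb. Math.} 190, 1229--1245.
\item Boeken, P., Skapinakis, E., Genin, K., and Mooij, J.~M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
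\item Canay, I.~A., Santos, A., and Shaikh, A.~M. (2013). On the testability of identification in some nonparametric models with endogeneity. {\em Econometrica} 81, 2535--2559.
\item Cardot, H., Ferraty, F., Mas, A., and Sarda, P. (2003). Testing hypotheses in the functional linear model. {\em Scand. J. Statist.} 30, 241--255.
\item Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. {\em J. R. Stat. Soc. B} 74, 267--286.
\item Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. {\em Ann. Statist.} 22, 106--117.
\item Donoho, D.~L. (1988). One-sided inference about functionals of a density. {\em Ann. Statist.} 16, 1390--1420.
\item Ermakov, M. (2015). On consistent hypothesis testing. arXiv:1403.6296v6.
\item Gonz\'alez-Manteiga, W., Gonz\'alez-Rodr\'iguez, G., Mart\'inez-Calvo, A., and Garc\'ia-Portugu\'es, E. (2012). Bootstrap independence test for functional linear models. arXiv:1210.1072.
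\item Hall, P. and Horowitz, J.~L. (2007). Methodology and convergence rates for functional linear regression. {\em Ann. Statist.} 35, 70--91.
\item Jayne, J.~E. and Rogers, C.~A. (1982). First level Borel functions and isomorphisms. {\em J. Math. Pures Appl.} 61, 177--205.
\item Kechris, A.~S. (1995). {\em Classical Descriptive Set Theory}. Springer.
\item Le~Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. {\em Ann. Math. Statist.} 31, 140--150.
\item Lehmann, E.~L. and Romano, J.~P. (2005). {\em Testing Statistical Hypotheses}, third edition. Springer.
\item Lundborg, A.~R., Shah, R.~D., and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. {\em J. R. Stat. Soc. B} 84, 1821--1850.
\item Sutherland, D.~J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
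\end{list}}

\end{document}
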